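# One-shot estimation over shared networks when the jammer pays per packet

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker can disable a shared collision channel by filling only the capacity that the sensors leave unused. We study the remote estimation game of Zhang and Vasconcelos when the jammer pays for each injected packet and the price of a full block is unchanged. Performance is measured by the gain over a silent network. Against a jammer that does not sense the channel, thinning the traffic with a secret $K$-valued key retains a fraction $1-(K/(K+1))^K$ of the gain guaranteed against all-or-nothing jamming. This holds for any number of sensors and any finite-variance sources, provided that missing measurements are estimated by their means.

For $n$ i.i.d. Gaussian sources and capacity proportional to $n$, we find the limiting value over all policies and show that the constants $1/2,\,5/9,\dots,1-1/e$ are best possible. Unless the attack is too expensive to matter, large networks without a key have no saddle point, and the optimal limiting load with an unrestricted key has a unique, explicit law. In the same regime, a $K$-valued key loses asymptotically $\Gamma/K$, with $\Gamma$ explicit, when $1\ll K\ll\sqrt n$. If the optimal load also stays away from capacity, about $\frac12\log_2n$ key bits reduce the loss to $O(1/n)$. In the limit, a jammer with one threshold detector cancels the benefit of any key.

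## I. Introduction

Many sensor networks report over a medium that supports a limited number of simultaneous packets. When the limit is exceeded, the receiver observes a collision, whether the excess packets came from sensors or from an attacker. Every legitimate packet therefore does part of the attacker's work.

Zhang and Vasconcelos [1] model such a network as a zero-sum game. A coordinator designs the policies of $n$ sensor–estimator pairs that share a channel of capacity $\kappa$, and a jammer may block the channel at a price $d$. For infinitely many Gaussian sensors and a jammer that does not sense the channel, they obtain a saddle point in which all sensors use one threshold. They distinguish *intrinsic* collisions, caused by the sensors, from *extrinsic* ones, caused by the jammer.

We consider collisions that are partly of each kind. If $P\le\kappa$ sensors transmit, then $\kappa+1-P$ further packets destroy the slot. *How much of the performance in [1] survives if the jammer pays only for the packets it sends?* The equilibrium policy of [1] may retain none of it. When capacity is the binding constraint, that policy fills the channel, and the attack becomes almost free. We show that a redesigned network always retains a fixed fraction, and we determine that fraction.

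Game-theoretic models of jamming go back to Başar [2]. Estimation with costly transmissions and costly blocking was studied by Gupta et al. [3] and by Zhang and Vasconcelos [4]. The large-network limit without an attacker appears in [5]. In [1], [3] and [4], the attack is a binary decision.

Closest to our limiting game is the work of Firouzbakht et al. [6], in which one transmitter randomizes its rate against a jammer that randomizes its power. Mixed power strategies are also studied in [7]. We construct the equilibrium by the indifference method for all-pay contests [8]. The devices of halving and of randomizing with density $1/x$ on $[1/e,1]$ are known in pricing and auction theory [9], [10], and the numbers $1-(K/(K+1))^K$ occur in online matching [11]. In our setting, no agent chooses the load. It is the sum of $n$ decentralized, data-dependent decisions, and silence and collisions both carry information. The sensors can randomize the load on a macroscopic scale only through a shared key, so the size of that key becomes part of the problem.

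Our contributions are the following.

1. For every network size, we convert any keyless policy that uses the mean estimator into one that resists a non-sensing per-packet jammer. It retains a fraction $1-(K/(K+1))^K$ of the original guarantee (Theorem 1).
2. For large i.i.d. Gaussian networks, we find the limiting value over all heterogeneous policies and estimators (Theorem 2). We give the saddle point with an unrestricted key (Theorem 3) and the value against a reactive jammer (Theorem 4).
3. For every nondegenerate Gaussian source, we show that the constants in item 1 are optimal uniformly over $d$ and the capacity. A key multiplies the limiting gain by at most $\rho\approx1.298$, and this constant is also sharp (Theorem 5).
4. In the Gaussian regime where a key helps, we find the exact first-order loss of a key with $1\ll K\ll\sqrt n$ values. If the optimal load stays away from capacity, this law ends at $K\asymp\sqrt n$ (Theorem 6).

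## II. System Model

Sensor $i\in\{1,\dots,n\}$ observes a zero-mean random vector $X_i\in\mathbb R^m$. Let $V=\frac1n\sum_i\mathbf E\|X_i\|^2<\infty$. The channel has integer capacity $\kappa\ge1$. The transmission cost is $c\ge0$ and the price of a full block is $d>0$.

### A. Transmitters

The sensors and estimators share a key $Z$, which is independent of the measurements and hidden from the jammer. The coordinator chooses its law, subject to $Z$ taking at most $K$ values. Thus $K=1$ means no key, as in [1], and $K=\infty$ means no restriction.

Sensor $i$ transmits ($U_i=1$) with probability $\gamma_i(X_i,Z)$, using private randomness. Let $P=\sum_iU_i$.

### B. Proactive and reactive jamming

The jammer injects $A\in\{0,\dots,\kappa+1\}$ packets and pays $d\min\{A/\kappa,1\}$. A *proactive* jammer draws $A$ independently of everything else. A *reactive* jammer may let the law of $A$ depend on $P$.

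The proactive jammer of [1] is the special case $A\in\{0,\kappa+1\}$. We call it the *blocking jammer*.

### C. Channel output and receiver

If $P+A>\kappa$, every estimator observes the collision symbol $\mathfrak C$. Otherwise the injected packets are discarded, and estimator $i$ observes $X_i$ if $U_i=1$ and $\varnothing$ if $U_i=0$. The estimate $\hat X_i$ is any measurable function of this observation and $Z$. The *mean estimator* outputs $X_i$ when it is received and $0$ otherwise.

The objective function is
$$
\mathcal J_n=\frac1n\sum_{i=1}^n\mathbf E\big[\|X_i-\hat X_i\|^2+cU_i\big]-d\,\mathbf E\min\{A/\kappa,1\}.
$$
We work with the *gain* $V-\mathcal J_n$, which the coordinator maximizes. It equals the *error reduction* $V-\frac1n\sum_i\mathbf E\|X_i-\hat X_i\|^2$, plus the jammer's expense, minus the transmission cost. A silent network guarantees a gain of zero.

**Definition 1.** $G_{n,K}$ is the supremum, over the coordinator's policies, of the gain guaranteed against all proactive jammers. $G^{\rm re}_{n,K}$ is the same quantity for reactive jammers. A pair of strategies is an *$\varepsilon$-saddle point* if neither player can improve its payoff by more than $\varepsilon$ by deviating.

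## III. Networks of Arbitrary Size

Let
$$
\theta_K=1-\Big(\frac K{K+1}\Big)^K,\qquad \theta_\infty=1-\frac1e .
$$

**Definition 2 (Thinning).** For finite $K$, put $\xi_j=(K/(K+1))^{K+1-j}$ for $1\le j\le K+1$, and let the key $\xi$ be uniform on $\{\xi_1,\dots,\xi_K\}$. For $K=\infty$, let $\xi$ have density $1/x$ on $[1/e,1]$ and put $\xi_1=1/e$. The *$K$-thinning* of a keyless policy sends each packet of that policy with probability $\xi$, independently across sensors given $\xi$.

**Theorem 1 (Guarantee of thinning).** Let the measurements have any joint law with zero means and finite variances. Suppose that a keyless policy with the mean estimator guarantees gain $g$ against the blocking jammer. Then its $K$-thinning, with the mean estimator, guarantees gain $\theta_Kg$ against every proactive jammer.

*Proof.* Let $U_i$ and $P$ refer to the original policy, and set
$$
\Lambda=\frac1n\mathbf E\Big[\mathbf 1(P\le\kappa)\sum_iU_i\|X_i\|^2\Big].
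$$
The two actions of the blocking jammer show that $g\le\min\{\Lambda,d\}-c\,\mathbf EP/n$.

Since $\xi_j/K=\xi_{j+1}-\xi_j$, every nonincreasing function $f$ satisfies
$$
\mathbf E[\xi f(\xi)]\ge\int_{\xi_1}^1f(x)\,\mathrm dx, \tag{1}
$$
with equality if $f$ is constant or $K=\infty$. In particular, $\mathbf E\xi=1-\xi_1=\theta_K$, so thinning multiplies the transmission cost by $\theta_K$.

Let $A=\kappa-s$ with $0\le s\le\kappa$. Under the mean estimator, $A=\kappa+1$ has the same payoff as $A=\kappa$. Condition on the measurements and the original decisions, and suppose that $P=N\in\{1,\dots,\kappa\}$. Each of the $N$ packets is sent and delivered with probability $\mathbf E[\xi f(\xi)]$, where
$$
f(x)=\mathbf P\big(\mathrm{Bin}(N-1,x)\le s-1\big).
$$
Each of the $N$ binomial probabilities integrates to $1/N$ over $[0,1]$, so $\int_0^1f=\min\{s/N,1\}\ge s/\kappa$. By (1), the delivery probability is at least $(s/\kappa-\xi_1)_+$.

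Realizations with $P>\kappa$ contribute a nonnegative error reduction. Hence the error reduction plus the jammer's expense is at least
$$
\Lambda\Big(\frac s\kappa-\xi_1\Big)_++d\Big(1-\frac s\kappa\Big)\ge(1-\xi_1)\min\{\Lambda,d\}.
$$
Subtracting $\theta_Kc\,\mathbf EP/n$ completes the proof. ∎

**Remark 1.** The estimators do not need the key. The thinning rule does not depend on $n$, $\kappa$, $c$, $d$ or the sources.

## IV. Large-Scale Networks

From now on, the $X_i$ are i.i.d. copies of $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite with largest eigenvalue $\sigma^2$. We assume that $\kappa=\bar\kappa n+O(1)$ with $\bar\kappa\in(0,1)$, and that $n$ is large. Implied constants never depend on $K$ or on the strategies.

Put $\delta=d/\bar\kappa$. The attack $A=\kappa-s$ then costs $\delta(\bar\kappa-s/n)+O(1/n)$.

Define $Q$ by $\mathbf P(\|X\|^2>Q(p))=p$, and let
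$$
D(p)=\mathbf E\big[\|X\|^2\mathbf 1(\|X\|^2>Q(p))\big]=\int_0^pQ(x)\,\mathrm dx .
$$
The function $D$ is increasing and strictly concave on $[0,1]$, and it is smooth on $(0,1)$. The tail of $\|X\|^2$ lies between those of $\sigma^2\chi^2_1$ and $\sigma^2\chi_m^2$. Thus $Q(p)\sim2\sigma^2\log(1/p)$, and
$$
D(p)\sim2\sigma^2p\log(1/p)\qquad(p\downarrow0). \tag{2}
$$

Our benchmark is the limiting gain against the blocking jammer,
$$
G^{\rm b}=\max_{0\le p\le\bar\kappa}\big[\min\{D(p),d\}-cp\big].
$$
For $m=1$, this is $V$ minus the value of the saddle point in [1, Theorem 5].

The *load* of a policy is $\bar p=\mathbf E[P\mid Z]/n$. Its law $\pi$ is supported on at most $K$ points. The *threshold policy with load law $\pi$* draws a key $p\sim\pi$, transmits when $\|X_i\|^2>Q(p)$, and uses the mean estimator.

We use two classical inequalities.

- Anderson [12]: $\mathbf P(\|X-x\|\le r)\le\mathbf P(\|X\|\le r)$ for all $x$ and $r$.
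- Hoeffding [13]: an average of $n$ independent Bernoulli variables exceeds its mean by $y\ge0$ or more with probability at most $e^{-2ny^2}$. The same bound holds for the lower tail.

### A. Objective function in medium-scale networks

We first bound what heterogeneous policies and general estimators can achieve.

**Lemma 1.** Fix any policy and a key value, with load $\bar p$. Suppose that $\psi(j)=\mathbf P(\text{no collision}\mid P=j)$ is nonincreasing, and set $\psi(-1)=1$. Conditionally on the key, the error reduction is at most
$$
D(\bar p)\,\mathbf E\psi(P-1)+\sigma^2/n .
$$

*Proof.* Let $p_i=\mathbf EU_i$. Let $\hat x_{i0}$ and $\hat x_{i1}$ be the estimates for $\varnothing$ and $\mathfrak C$. If $p_i>0$, put $\tau=Q(p_i)$. By Anderson's inequality,
$$
\begin{aligned}
\mathbf E\big[(1-U_i)\|X_i-\hat x_{i0}\|^2\big]+\tau p_i&\ge\mathbf E\min\{\|X-\hat x_{i0}\|^2,\tau\}\\
&\ge\mathbf E\min\{\|X\|^2,\tau\}=V-D(p_i)+\tau p_i .
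\end{aligned}
$$
Therefore
$$
\mathbf E\big[(1-U_i)\|X_i-\hat x_{i0}\|^2\big]\ge V-D(p_i), \tag{3}
$$
which also holds when $p_i=0$.

Write $Y=1-\psi(P)$. Dropping the error on received packets gives
$$
\begin{aligned}
V-\mathbf E\|X_i-\hat X_i\|^2\le{}&\mathbf E\big[\psi(P)\big(\|X_i\|^2-(1-U_i)\|X_i-\hat x_{i0}\|^2\big)\big]\\
&+\mathbf E\big[Y\big(2\hat x_{i1}^{\mathsf T}X_i-\|\hat x_{i1}\|^2\big)\big].
\end{aligned}
$$
In the first term, replace $\psi(P)$ by $\psi(P-U_i)$. This changes the integrand only when $U_i=1$, and then it cannot decrease it. Since $P-U_i$ is independent of $(X_i,U_i)$, inequality (3) bounds the first term by
$$
D(p_i)\,\mathbf E\psi(P-U_i)\le D(p_i)\,\mathbf E\psi(P-1).
$$

The second term vanishes if $\mathbf EY=0$. Otherwise it is at most $\|\mathbf E[YX_i]\|^2/\mathbf EY$. The coordinates of the vectors $\Sigma^{-1/2}X_i$ are orthonormal in $L^2$, so Bessel's inequality gives
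$$
\sum_i\|\mathbf E[YX_i]\|^2\le\sigma^2\mathbf EY^2\le\sigma^2\mathbf EY .
$$
Average over $i$ and use the concavity of $D$. ∎

For a law $\pi$ on $[0,1]$ and $t\ge0$, define
$$
M_\pi(t)=\int_{[0,t)}D\,\mathrm d\pi,\qquad W_\pi(t)=M_\pi(t)+\delta(\bar\kappa-t)-c\,\mathbf E_\pi p .
$$
Thus $W_\pi(t)$ is the gain of an infinite network when the jammer leaves room only for loads below $t$.

**Proposition 1.**

1. Let $B_0=0$, and let $B_s\sim\mathrm{Beta}(s,n-s)$ for $1\le s\le\kappa$. Against $A=\kappa-s$, the threshold policy with load law $\pi$ has gain
$$
\mathbf EW_\pi(B_s)+O(1/n). \tag{4}
$$
2. Let $R>0$ satisfy $\mathbf P(R>y)=e^{-2ny^2}$ for $y\ge0$. For $t\in[0,\bar\kappa]$, put $A_t=\kappa+1-\min\{\lfloor nt\rfloor,\kappa\}$. Against $A_t$, every policy with load law $\pi$ has gain at most $F_\pi(t)+O(1/n)$, where
$$
F_\pi(t)=\mathbf EM_\pi(t+R)+\delta(\bar\kappa-t)-c\,\mathbf E_\pi p . \tag{5}
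$$

*Proof.* For $s\ge1$, $B_s$ has the law of the $s$-th smallest of $n-1$ independent uniform variables. At load $p$, the error reduction of the threshold policy is therefore
$$
D(p)\,\mathbf P\big(\mathrm{Bin}(n-1,p)\le s-1\big)=D(p)\,\mathbf P(B_s>p).
$$
This also holds for $s=0$. Integrating against $\pi$ and using $\mathbf EB_s=s/n$ gives (4).

Under $A_t$, we have $\psi(P-1)\le\mathbf 1(P\le nt)$. By Hoeffding's inequality, the conditional mean of this indicator given the key is at most $\mathbf P(t+R>\bar p)$. Lemma 1 now gives (5). ∎

### B. Objective function in large-scale networks

Define
$$
\mathcal G(\pi)=\inf_{0\le t\le\bar\kappa}W_\pi(t),\qquad G_K=\sup_\pi\mathcal G(\pi),
$$
where the supremum is over laws supported on at most $K$ points, or over all laws if $K=\infty$.

**Theorem 2 (Limiting value).** Uniformly in $1\le K\le\infty$,
$$
G_K-O(n^{-1/2})\le G_{n,K}\le G_K+O\big(\sqrt{\log n/n}\big).
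$$
Moreover, the gain guaranteed by the threshold policy with load law $\pi$ satisfies the same bounds with $\mathcal G(\pi)$ in place of $G_K$.

*Proof.* For all $t\ge0$, we have $W_\pi(t)\ge\mathcal G(\pi)-\delta(t-\bar\kappa)_+$. Also, $\mathbf EB_s\le\bar\kappa+O(1/n)$ and $\operatorname{Var}B_s\le1/(4n)$. By (4), the threshold policy guarantees $\mathcal G(\pi)-O(n^{-1/2})$.

Conversely, take any policy with load law $\pi$, any $t\in[0,\bar\kappa]$, and $u=\sqrt{\log n/n}$. If $t\ge u$, use the attack $A_{t-u}$, for which
$$
F_\pi(t-u)\le W_\pi(t)+\delta u+V\,\mathbf P(R>u)=W_\pi(t)+O(u).
$$
If $t<u$, a full block holds the gain to $d-c\,\mathbf E_\pi p\le W_\pi(t)+\delta u$. Take the infimum over $t$. ∎

Let $p_c=\mathbf P(\|X\|^2>c)$, which maximizes $D(p)-cp$. Let $p^\star\in(0,\bar\kappa)$ be the unique solution of
$$
D(p^\star)=\delta(\bar\kappa-p^\star).
$$
At this load, the traffic is worth exactly what it costs to destroy. A point mass at $p$ has $\mathcal G=\min\{D(p),\delta(\bar\kappa-p)_+\}-cp$. Hence
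$$
G_1=D(\hat p)-c\hat p,\qquad \hat p=\min\{p_c,p^\star\}. \tag{6}
$$

**Remark 2.** In the capacity-limited cases of [1, Theorem 5], the equilibrium load is $\bar\kappa$. As a deterministic load approaches $\bar\kappa$, its limiting guarantee tends to $-c\bar\kappa$. For $c>0$, this is worse than silence.

### C. Characterization of saddle point solutions

If $p_c\le p^\star$, the attack is too expensive to matter. Indeed, $W_\pi(\bar\kappa)\le D(p_c)-cp_c$ for every $\pi$, so (6) gives $G_K=G^{\rm b}=D(p_c)-cp_c$ for every $K$.

Suppose instead that $p^\star<p_c$. For $0<a\le p^\star$, define
$$
\lambda=D(a)-ca>0,\qquad h(p)=\frac{\lambda+cp}{D(p)} .
$$

**Lemma 2.** The function $h$ has a unique minimizer $b=b(a)>a$ on $[a,\bar\kappa]$, and $h'<0$ on $[a,b)$. If $b<\bar\kappa$, then $h'(b)=0$ and $h$ is strictly increasing on $[b,1]$. This case occurs whenever $p_c\le\bar\kappa$. Finally, there is an $a\in(0,p^\star)$ such that
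$$
\delta\int_a^{\bar\kappa}\frac{\mathrm dp}{D(\min\{p,b\})}=1. \tag{7}
$$

*Proof.* The derivative $h'$ has the sign of $N(p)=cD(p)-(\lambda+cp)Q(p)$. We have
$$
N(a)=D(a)\big(c-Q(a)\big)<0,\qquad N'(p)=-(\lambda+cp)Q'(p)>0 .
$$
If $p_c\le\bar\kappa$, then $c>0$ and $N(p_c)=c\,(D(p_c)-cp_c-\lambda)>0$. These facts prove the statements about $b$.

Being a unique minimizer, $b(a)$ is continuous in $a$, and so is the left side of (7). At $a=p^\star$, that side is less than $\delta(\bar\kappa-p^\star)/D(p^\star)=1$. It is always at least $\delta\int_a^{\bar\kappa}\mathrm dp/D(p)$, which diverges as $a\downarrow0$ by (2). The intermediate value theorem gives a solution. ∎

Fix such a pair $(a,b)$, and note that $h(a)=1$. Define two strategies:

- The load law $\pi^\star$ has density $\delta/D(p)$ on $(a,b)$ and mass $\delta(\bar\kappa-b)/D(b)$ at $b$.
- The random variable $T$, the room left by the jammer, has density $\nu=-h'$ on $(a,b)$ and mass $h(b)$ at $\bar\kappa$. Write $H(y)=\mathbf P(T>y)$.

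**Theorem 3 (Saddle point with an unrestricted key).** Suppose that $p^\star<p_c$. For every law $\pi$ and every $t\in[0,\bar\kappa]$,
$$
\mathbf EW_\pi(T)\le G_\infty\le W_{\pi^\star}(t),
$$
and
$$
G_\infty=\delta(\bar\kappa-a)-c\,\mathbf E_{\pi^\star}p=\lambda+\delta\int_a^{\bar\kappa}\big(1-H(p)\big)\,\mathrm dp . \tag{8}
$$
The law $\pi^\star$ is the unique maximizer of $\mathcal G$. In particular, $(a,b)$ is unique and $G_\infty>G_1$.

*Proof.* The function $M_{\pi^\star}(t)$ equals $0$ for $t\le a$, $\delta(t-a)$ on $[a,b]$, and $\delta(\bar\kappa-a)$ for $t>b$. Thus $W_{\pi^\star}\ge\delta(\bar\kappa-a)-c\,\mathbf E_{\pi^\star}p$ on $[0,\bar\kappa]$, with equality on the support of $T$.

Next,
$$
D(p)H(p)-cp\le\lambda\qquad(0\le p\le1), \tag{9}
$$
with equality exactly on $[a,b]\cap[0,\bar\kappa)$, where $H=h$. The inequality is strict elsewhere:

- For $p<a$, we have $H(p)=1$, and $D(p)-cp$ is strictly increasing up to $a$.
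- For $b<p<\bar\kappa$, we have $H(p)=h(b)<h(p)$.
- For $p\ge\bar\kappa$, we have $H(p)=0$.

Consequently,
$$
\mathbf EW_\pi(T)=\mathbf E_\pi\big[D(p)H(p)-cp\big]+\delta\,\mathbf E(\bar\kappa-T)\le\lambda+\delta\int_a^{\bar\kappa}(1-H),
$$
with equality for $\pi^\star$. This proves the saddle inequalities and (8).

Now let $\pi$ be any maximizer. It must be concentrated on the equality set of (9), and $W_\pi(T)=G_\infty$ almost surely. Hence, for some constant $w$, we have $M_\pi(t)=\delta(t-a)+w$ at $t=\bar\kappa$ and at almost every $t\in(a,b)$. Letting $t\downarrow a$ gives $w\ge0$. Since $M_\pi(a)=0$ and $W_\pi(a)\ge G_\infty$, we also have $w\le0$. This determines $\pi$ on $[a,b)$, and the value of $M_\pi(\bar\kappa)$ determines the mass at $b$. So $\pi=\pi^\star$. Since $G_1$ is attained by a point mass, $G_1<G_\infty$. ∎

**Corollary 1.** Suppose that $p^\star<p_c$ and that the jammer is proactive.

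1. For $K=\infty$, the threshold policy with load law $\pi^\star$ and the attack $A_T$ form an $O(n^{-1/2})$-saddle point.
2. For $K=1$ and any fixed $\varepsilon<(G_\infty-G_1)/2$, there is no $\varepsilon$-saddle point once $n$ is large enough.

*Proof.* For $r\ge0$, we claim that $D(p)H(p-r)-cp\le\lambda+Q(a)r$. This is immediate if $p\le a$. Otherwise, apply (9) at $y=\max\{a,p-r\}$, using $H(y)=H(p-r)$ and $D(p)\le D(y)+Q(a)r$. Since $\mathbf ER\le n^{-1/2}$, it follows that
$$
\mathbf EF_\pi(T)\le G_\infty+O(n^{-1/2})\quad\text{for every }\pi. \tag{10}
$$
Together with Proposition 1 and Theorem 2, this proves part 1.

Suppose that a keyless $\varepsilon$-saddle point has gain $g$. Then $g-\varepsilon\le G_{n,1}=G_1+o(1)$. Against its jammer, the threshold policy with load law $\pi^\star$ gains at least $G_\infty-o(1)$. That policy is an average of keyless policies, so $g+\varepsilon\ge G_\infty-o(1)$. These two inequalities are incompatible for large $n$. ∎

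### D. Reactive jamming

**Theorem 4 (One threshold detector cancels the key).** Uniformly in $K$,
$$
G^{\rm re}_{n,K}=G_1+O\big(\sqrt{\log n/n}\big).
$$
The upper bound is enforced against all policies by a single jammer that only tests whether $P$ exceeds a randomly chosen threshold.

*Proof.* For the lower bound, use the threshold policy with deterministic load $\hat p$. Given $P$, the error reduction without a collision is $(P/n)D(\hat p)/\hat p$. A collision costs the jammer at least $\delta(\bar\kappa-P/n)-O(1/n)$. The gain is therefore at least
$$
\mathbf E\min\Big\{\frac Pn\frac{D(\hat p)}{\hat p},\ \delta\Big(\bar\kappa-\frac Pn\Big)\Big\}-c\hat p-O(1/n).
$$
This is $G_1-O(n^{-1/2})$, because $\mathbf E|P/n-\hat p|\le n^{-1/2}$.

For the upper bound, let the jammer draw $s$ uniformly from the integers in $[np^\star,np^\star+\sqrt n]$. It injects $\kappa-s$ packets if $P>s$ and none otherwise. Then $\psi(j)=\mathbf P(s\ge j)$ is nonincreasing, with increments of size $O(n^{-1/2})$. Each attack costs at most $D(p^\star)+O(1/n)$.

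Fix a key value and put $q=\mathbf E\psi(P)$. By Lemma 1, the conditional gain is at most
$$
qD(\bar p)+(1-q)D(p^\star)-c\bar p+O(n^{-1/2}).
$$
Let $u=\sqrt{\log n/n}$. Hoeffding's inequality gives $q\le n^{-2}$ if $\bar p>p^\star+2u$, and $1-q\le n^{-2}$ if $\bar p<p^\star-2u$. In the remaining case, $D(\bar p)=D(p^\star)+O(u)$. In all three cases the gain is at most
$$
D(\min\{\bar p,p^\star\})-c\bar p+O(u)\le G_1+O(u).\qquad∎
$$

### E. Optimality of the constants

The extremal case is the one in which all packets are equally valuable. For $r>0$, define
$$
L_K(r)=\sup_\pi\ \inf_{0\le y\le1}\Big\{r\,\mathbf E_\pi\big[x\,\mathbf 1(x<y)\big]+1-y\Big\},
$$
where $\pi$ ranges over laws on $[0,\infty)$ supported on at most $K$ points, or over all such laws if $K=\infty$.

**Lemma 3.** $L_K(r)=1-(1+r/K)^{-K}$ for finite $K$, and $L_\infty(r)=1-e^{-r}$.

*Proof.* Put equal masses at $x_j=(1+r/K)^{j-1-K}$ for $1\le j\le K$, and let $x_{K+1}=1$. Since $rx_j/K=x_{j+1}-x_j$, the expression in braces is at least $1-x_1$ for every $y$.

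Conversely, let $\pi$ have masses $\pi_j$ at $x_1<\dots<x_k$ in $[0,1)$, with $k\le K$, and let $w$ be its infimum. Put $y_j=1-w+r\sum_{i<j}\pi_ix_i$. Evaluating at $y=x_j$ and at $y=1$ gives $x_j\le y_j$ and $y_{k+1}\ge1$. Hence $y_{j+1}\le(1+r\pi_j)y_j$. By the arithmetic–geometric mean inequality,
$$
1\le(1-w)\prod_j(1+r\pi_j)\le(1-w)(1+r/K)^K .
$$

Finally, take an arbitrary law. Move its mass on $[1,\infty)$ to $0$ and round the rest down to multiples of $1/K$. This loses at most $r/K$, so $L_\infty=\lim_KL_K$. ∎

**Theorem 5 (Sharp constants).** For every $1\le K\le\infty$,
$$
G_K\ge\theta_KG^{\rm b}.
$$
Moreover,
$$
G_\infty\le\rho\,G_1,\qquad \rho=\max_{r>0}\,(1+1/r)(1-e^{-r})\approx1.298 .
$$
For each fixed $\Sigma$ and $c$, the infimum of $G_K/G^{\rm b}$ over $(d,\bar\kappa)$ is $\theta_K$, and the supremum of $G_\infty/G_1$ is $\rho$.

*Proof.* Apply Theorem 1 to the threshold policy with deterministic load $p<\bar\kappa$, for which $\Lambda\to D(p)$. Theorem 2 gives $G_K\ge\theta_K(\min\{D(p),d\}-cp)$. Taking the supremum over $p$ proves the first inequality.

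For the second, we may assume that $p^\star<p_c$. Then $\tau=Q(p^\star)>c$. The tangent at $p^\star$ gives $D(p)\le\tau(p+z)$, where $z=D(p^\star)/\tau-p^\star\ge0$. Put $\ell=\bar\kappa+z$ and $r=\tau/\delta$. For every $\pi$ and $t\in[0,\bar\kappa]$,
$$
\begin{aligned}
\mathcal G(\pi)&\le\frac c\tau W_\pi(\bar\kappa)+\Big(1-\frac c\tau\Big)W_\pi(t)\\
&\le cz+\Big(1-\frac c\tau\Big)\Big\{\tau\,\mathbf E_\pi\big[(p+z)\mathbf 1(p<t)\big]+\delta(\bar\kappa-t)\Big\}.
\end{aligned}
$$
The last bound remains valid for $t\in[-z,0]$, where it is at least its value at $t=0$. Substituting $x=(p+z)/\ell$ and $y=(t+z)/\ell$ yields
$$
G_\infty\le cz+(1-c/\tau)\,\delta\ell\,L_\infty(r).
$$
The equation for $p^\star$ gives $p^\star+z=\ell/(1+r)$, so (6) becomes
$$
G_1=cz+(1-c/\tau)\,\delta\ell\,L_1(r).
$$
Since $cz\ge0$ and $1\le L_\infty(r)/L_1(r)\le\rho$, the second inequality follows.

For sharpness, fix $r$, set $d=D(\bar\kappa)/r$, and let $\bar\kappa\downarrow0$. Loads above $\bar\kappa$ can be moved to $0$ without loss. By (2), $c\bar\kappa/d\to0$ and $D(\bar\kappa x)/d\to rx$. The latter convergence is uniform on $[0,1]$ by monotonicity. Rescaling $p$ and $t$ by $\bar\kappa$ therefore gives $G_K/d\to L_K(r)$.

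For $r=1$, we also have $G^{\rm b}/d\to1$, and $L_K(1)=\theta_K$. For the $r$ that defines $\rho$, we obtain $G_\infty/G_1\to\rho$. ∎

By Theorems 4 and 5, a large network retains at least half of $G^{\rm b}$ in the limit, even against a reactive jammer.

### F. Length of the key

A finite key gives a discrete load law, which the jammer exploits by aiming just below an atom. This stops working once the atoms are closer together than the natural fluctuations of $P/n$.

**Theorem 6 (Key length).** Suppose that $p^\star<p_c$, and put
$$
\Gamma=\frac\delta2\Big(\int_a^b\sqrt{\nu(t)}\,\mathrm dt\Big)^2>0 .
$$

1. If $K=K(n)\to\infty$ and $K=o(\sqrt n)$, then $K(G_\infty-G_{n,K})\to\Gamma$.
2. If $b<\bar\kappa$, there is a constant $C$ such that, for all large $n$ and all $\sqrt n\le K\le\infty$,
$$
|G_\infty-G_{n,K}|\le C\Big(\frac1n+\frac1Ke^{-K^2/(Cn)}\Big).
$$

*Proof.* See Appendices A and B. ∎

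When $b<\bar\kappa$, a key of $\frac12\log_2n+\frac12\log_2\log n+O(1)$ bits is therefore within $O(1/n)$ of an unrestricted key.

### G. Numerical results

Take $X\sim\mathcal N(0,1)$, $c=d=1$ and $\bar\kappa=0.25$, one of the cases in [1, Table I]. The formulas above give the following limits, rounded to two decimals.

| Jammer | Policy | Load | Guaranteed gain |
|---|---|---|---|
| Blocking | Equilibrium of [1] | $0.25$ | $0.47$ |
| Per packet, proactive | Equilibrium of [1] | $0.25$ | $-0.25$ |
| Per packet, proactive or reactive | Optimal, no key | $0.12$ | $0.38$ |
| Per packet, proactive | Optimal, unrestricted key | Random in $(0.10,0.25)$ | $0.42$ |

In the last row, the equilibrium jammer attacks with probability $1-h(b)\approx0.18$.

## V. Concluding Remarks and Future Work

When the jammer pays per packet, unused capacity protects the network by raising the price of an attack. A large Gaussian network retains at least half of its gain against the blocking jammer by leaving enough capacity unused. It retains at least $1-1/e$ if it can also hide how much it leaves. Both constants are sharp.

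We have not determined the exact value for finite $n$, or the exact loss when $K/\sqrt n$ tends to a positive constant. The case $b=\bar\kappa$ of Theorem 6, part 2, also remains open. Another question concerns correlated measurements. Theorem 1 still applies to them, but they might supply part of the common randomness that is provided here by the key.

## Appendix A: Proof of Theorem 6, Part 1

The placement of the atoms follows the point-density method of high-resolution quantization [14].

**Upper bound on the loss.** Fix $\varepsilon>0$ and let $I=\int_a^b\sqrt{\nu+\varepsilon}$. Choose $a=x_1<\dots<x_K=b$ to divide this integral into equal parts. The cells have length $O(1/K)$. For $p\in[a,\bar\kappa]$, let $q(p)$ be the largest $x_j\le p$. Then
$$
\min\{p,b\}-O(1/K)\le q(p)\le\min\{p,b\}.
$$

For $a'\in[a,b]$, put $\tilde q(p)=\max\{a',q(p)\}$. Let $\pi$ be the image under $\tilde q$ of the measure $\delta\,\mathrm dp/D(\tilde q(p))$ on $(a',\bar\kappa)$. It has at most $K$ atoms, and its total mass is continuous in $a'$. By (7), this mass is at least $1$ at $a'=a$, and it is at most $1+O(1/K)-\delta(a'-a)/V$ in general. We may therefore choose $a'=a+O(1/K)$ so that $\pi$ is a probability law.

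Since $\tilde q(p)\le p$ on $(a',\bar\kappa)$, we have $M_\pi(t)\ge\delta(t-a')$ for $t\le\bar\kappa$. Using $\lambda+cp=h(p)D(p)$, we get
$$
\mathcal G(\pi)\ge\delta(\bar\kappa-a')-c\,\mathbf E_\pi p=\lambda+\delta\int_{a'}^{\bar\kappa}\big(1-h(\tilde q(p))\big)\,\mathrm dp .
$$
Subtract this from (8) and use $h(\tilde q)\le h(q)$:
$$
G_\infty-\mathcal G(\pi)\le\delta\int_a^{a'}(1-h)+\delta\int_a^b\big(h(q(p))-h(p)\big)\,\mathrm dp .
$$
The first term is $O(K^{-2})$, because $h(a)=1$. The second is at most
$$
\frac\delta2\sum_j(x_{j+1}-x_j)^2\max_{[x_j,x_{j+1}]}(\nu+\varepsilon)=(1+o(1))\frac{\delta I^2}{2K}.
$$
By Theorem 2, passing to $n$ sensors costs $O(n^{-1/2})=o(1/K)$. Letting $\varepsilon\downarrow0$ gives $\limsup K(G_\infty-G_{n,K})\le\Gamma$.

**Lower bound on the loss.** Consider any policy with at most $K$ key values, load law $\pi$ and guaranteed gain $g$. Write $F=F_\pi$ and $F_{\min}=\inf_{[0,\bar\kappa]}F$. Proposition 1 gives $g\le F_{\min}+O(1/n)$. With (10), this implies
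$$
G_\infty-g\ge\int_a^b\big(F(t)-F_{\min}\big)\nu(t)\,\mathrm dt-O(n^{-1/2}). \tag{11}
$$

Fix $\varepsilon>0$. Form a partition $a=x_0<\dots<x_N=b$ from the atoms of $\pi$ in $(a,b)$ and a uniform grid with $\lceil\varepsilon K\rceil$ cells. Then $N\le(1+\varepsilon)K+1$, and each $\Delta_j=x_j-x_{j-1}$ is at most $\bar\Delta=1/(\varepsilon K)$. Put $u=(K\sqrt n)^{-1/2}$, so that $Ku\to0$ and $nu^2\to\infty$. Define
$$
e_j=Ve^{-2nu^2}\int_{p\ge x_j}e^{-2n(p-x_j)^2}\,\pi(\mathrm dp).
$$

Let $x_{j-1}<t\le x_j-u$. Then $M_\pi(t+R)\ge M_\pi(t)=M_\pi(x_j)$, while the tail of $R$ gives $\mathbf EM_\pi(x_j-u+R)\le M_\pi(x_j)+e_j$. Comparing $F(t)$ with $F(x_j-u)$ yields
$$
F(t)-F_{\min}\ge\delta(x_j-u-t)-e_j .
$$
This inequality holds on the whole cell $(x_{j-1},x_j]$, since its right side is negative when $t>x_j-u$.

Let $\nu_j$ be the minimum of $\nu$ on $[x_{j-1},x_j]$. The integral in (11) is at least
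$$
\frac\delta2\sum_j\nu_j\Delta_j^2-\delta u-\|\nu\|_\infty\sum_j\Delta_je_j . \tag{12}
$$
For every $p$,
$$
\sum_{j:\,x_j\le p}\Delta_je^{-2n(p-x_j)^2}\le\int_{-\infty}^pe^{-2n(p-t-\bar\Delta)_+^2}\,\mathrm dt\le\bar\Delta+n^{-1/2}.
$$
Hence the last two terms of (12) are $o(1/K)$. By the Cauchy–Schwarz inequality and the uniform continuity of $\sqrt\nu$,
$$
\sum_j\nu_j\Delta_j^2\ge\frac1N\Big(\sum_j\sqrt{\nu_j}\,\Delta_j\Big)^2=\frac1N\Big(\int_a^b\sqrt\nu+o(1)\Big)^2 .
$$
All these estimates are uniform over policies. Thus $\liminf K(G_\infty-G_{n,K})\ge\Gamma/(1+\varepsilon)$, and we let $\varepsilon\downarrow0$. ∎

## Appendix B: Proof of Theorem 6, Part 2

**Upper bound on the gain.** Let $\hat h$ equal $h$ on $[a,b]$. Continue it by its tangent line to the left of $a$ and by the constant $h(b)$ to the right of $b$. Since $h'(b)=0$, the function $\hat h$ has a Lipschitz derivative. Also, $\mathbf P(T\ge y)\le\hat h(y)$ for all $y$.

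Under the attack $A_T$, we therefore have $\psi(P-1)\le\min\{1,\hat h(P/n)\}$. Given the key, $P/n$ has mean $\bar p$ and variance at most $1/(4n)$. Taylor's theorem gives
$$
\mathbf E\psi(P-1)\le\min\{1,\hat h(\bar p)\}+O(1/n).
$$
By (9) and Lemma 2, $D(p)\min\{1,\hat h(p)\}\le\lambda+cp$ on $[0,1]$. Lemma 1 then bounds the gain of every policy by
$$
\lambda+\delta\,\mathbf E(\bar\kappa-T)+O(1/n)=G_\infty+O(1/n).
$$

**Lower bound on the gain.** Let $N=\min\{K-1,\lceil n^{2/3}\rceil\}$ and $\Delta=(b-a)/N$, so that $\Delta^2=O(1/n)$. Let $\tilde\pi$ have mass $\delta\Delta/D(x_j)$ at each midpoint $x_j=a+(j-\frac12)\Delta$, $1\le j\le N$, and mass $\delta(\bar\kappa-b)/D(b)$ at $b$.

By the error bound for the midpoint rule, the total mass and first moment of $\tilde\pi$ differ from those of $\pi^\star$ by $O(\Delta^2)$. Use the threshold policy whose load law is $\tilde\pi$ normalized. By (4) and (8), it suffices to prove, uniformly in $0\le s\le\kappa$, that
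$$
\mathbf EM_{\tilde\pi}(B_s)\ge\delta\Big(\frac sn-a\Big)-O\Big(\frac1n+\Delta\,e^{-\Omega(N^2/n)}\Big). \tag{13}
$$

By its binomial representation and Hoeffding's inequality, $B_s$ deviates from $s/n$ by any fixed amount with probability $e^{-\Omega(n)}$. If $s/n\le a$, then (13) is trivial. If $s/n>(b+\bar\kappa)/2$, it follows from $M_{\tilde\pi}(t)=\delta(\bar\kappa-a)$ for $t>b$.

It remains to treat $a<s/n\le(b+\bar\kappa)/2$. Write $B=B_s$, and let $S(y)=\lceil y-\frac12\rceil-y$. Counting the atoms below $t$ shows that
$$
M_{\tilde\pi}(t)\ge\delta(t-a)+\delta\Delta\,S\Big(\frac{t-a}\Delta\Big)\qquad(0\le t\le\bar\kappa-\Delta/2).
$$
The variable $B$ leaves this range with probability $e^{-\Omega(n)}$, so we need only bound $\mathbf ES((B-a)/\Delta)$.

The Fourier series $\sum_{k\ge1}(-1)^k\sin(2\pi ky)/(\pi k)$ converges boundedly to $S$ almost everywhere. With $\omega=2\pi/\Delta$, this gives
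$$
\Big|\mathbf ES\Big(\frac{B-a}\Delta\Big)\Big|\le\sum_{k\ge1}\big|\mathbf Ee^{\mathrm ik\omega B}\big| . \tag{14}
$$

Choose a constant $\beta>0$ such that $\mathbf P(B(1-B)<\beta)=e^{-\Omega(n)}$ throughout the present range of $s$, and put $\zeta=\beta\omega/n$. Then $n\zeta^2\asymp N^2/n$, which is bounded away from zero and is $O(n^{1/3})$.

The density of $B$ is a multiple of the polynomial $x^{s-1}(1-x)^{n-s-1}$. We may therefore move the path of integration to $z(x)=x+\mathrm i\zeta x(1-x)$, $0\le x\le1$. Each of $|z|/x$, $|1-z|/(1-x)$ and $|z'|$ is at most $\sqrt{1+\zeta^2}$. Hence
$$
\big|\mathbf Ee^{\mathrm ik\omega B}\big|\le e^{n\zeta^2/2}\,\mathbf Ee^{-kY},\qquad Y=\omega\zeta B(1-B),
$$
and the sum in (14) is at most $e^{n\zeta^2/2}\,\mathbf E[(e^Y-1)^{-1}]$.

On the event $B(1-B)\ge\beta$, we have $Y\ge n\zeta^2$, so $(e^Y-1)^{-1}=O(e^{-n\zeta^2})$. On its complement, use $(e^Y-1)^{-1}\le1/Y=O\big(1/(B(1-B))\big)$ together with
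$$
\mathbf E\big[(B(1-B))^{-2}\big]=\frac{(n-1)(n-2)(n-3)(n-4)}{(s-1)(s-2)(n-s-1)(n-s-2)}=O(1).
$$
By the Cauchy–Schwarz inequality, the complement contributes $e^{-\Omega(n)}$. The sum in (14) is thus $O(e^{-n\zeta^2/2})$, which proves (13).

If $N=K-1$, the error in (13) has the form stated in the theorem. If $N=\lceil n^{2/3}\rceil$, it is $O(1/n)$. ∎
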